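\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\NDDE}{\textup{NDDE}_{\tau,\textup{N},K}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}

\title{\textbf{The Critical Points that Neural DDEs with\\ Small Memory Capacity Can Approximate}}
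\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural delay differential equations (neural DDEs) are continuous-depth networks with memory. Their memory capacity is the product $K\tau$ of the Lipschitz constant and the delay. Kuehn and Kuntz proved that non-augmented neural DDEs with bounded weights and sufficiently small memory capacity cannot approximate a function near a non-degenerate local extreme point. Their argument does not cover saddle points or degenerate critical points. We show that their theorem holds for non-degenerate critical points of every Morse index, for arbitrary weights and for all $K\tau\leq 1/e$, and we compute the best possible error exactly. We then determine how far the theorem can be extended: a real-analytic function can be approximated near an isolated critical point if and only if all integral critical groups of this point vanish. The necessity holds for all $C^1$ functions. The sufficiency uses the h-cobordism theorem and covers critical points at which the level set is not a manifold. For vector-valued targets, we prove that a generic smooth map can be approximated near a point if and only if it is a submersion there. Finally, if the Lipschitz constant is fixed, every isolated critical point prevents approximation.
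\end{abstract}

\tableofcontents

\section{Introduction}

A neural network architecture is universal if its input-output maps come uniformly close to every continuous function on every compact set. Depth alone does not lead to universality. If no hidden layer of a multilayer perceptron with monotone activation is wider than the input, its scalar outputs obey a maximum principle, which rules out targets with a strict local extreme point \cite{Beise,Hanin,Johnson}. Neural ordinary differential equations (neural ODEs) \cite{Chen} have the same defect unless their state space is augmented \cite{Dupont}.

Memory offers an alternative to additional width. In a neural delay differential equation (neural DDE) \cite{Zhu}, the velocity of the state may depend on its past over a time window of length $\tau$. Kuehn and Kuntz \cite{KK} measure the memory by the product $K\tau$, where $K$ is the Lipschitz constant of the vector field. They show that a large memory capacity restores universality, while a small one does not. Their main result \cite[Theorem~5.4]{KK} concerns a target with a non-degenerate local minimum or maximum and a Morse chart of radius $r_0$. If $2\eps<r_0^2$, the weights and the vector field obey given bounds, and $\tau$ lies below a threshold $\tau_0(K)<1/(eK)$, then no non-augmented neural DDE attains the accuracy $\eps$. The threshold depends on the target and on the bounds, whereas $\eps$ is independent of $K$.

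The restriction to extreme points is essential for the proof in \cite{KK}, and the conclusion of that work suggests that saddle points may be approximable. The related obstructions in the literature do not decide this question. Non-augmented networks have no critical points in several parameter regimes \cite{KKMorse,KKW}, but a saddle is a uniform limit of functions without critical points, see Example~\ref{ex:saddle}. Ren and Lim \cite{RenLim} show that narrow networks cannot separate two linked closed manifolds, but the stable and unstable spheres of a saddle have total dimension $n-2$ and are unlinked in $\R^n$. The topological width bounds of Hwang \cite{Hwang} and of Chu and Weinkove \cite{Chu} concern targets with several output components.

In this work, we ask for which critical points the theorem of Kuehn and Kuntz is true. We consider all non-augmented neural DDEs with $K\tau e\leq1$ and impose no bounds on their weights. Theorem~\ref{th:morse} shows that saddle points are exactly as hard to approximate as extreme points: for every Morse index, the best possible error is $r_0^2/2$. Our main result, Theorem~\ref{th:main}, treats degenerate critical points. For an isolated critical point of a real-analytic function, approximation is possible if and only if the critical groups of the point vanish. Theorem~\ref{th:generic} gives the classification for generic vector-valued targets, and Theorem~\ref{th:fixedK} treats networks with a fixed Lipschitz constant.

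The proofs draw on several classical ideas. The constant $1/e$ and the differential inequality in Section~\ref{sec:dde} come from the theory of small delays and non-oscillation \cite{Driver,Gyori}. Critical groups and the linking of pairs of sets are tools of critical point theory \cite{Chang,Frigon}. In the plane, our obstruction at a saddle has a combinatorial counterpart in the crossing caps and cups that prevent strip planarity of graphs \cite{Fulek}. The positive result starts from Milnor's cone structure \cite{MilnorSing}, and cobordisms were used by King \cite{King} to study the topological type of isolated critical points. Our construction glues a neighborhood of the critical point to an upside-down copy of itself. If the critical groups vanish, the two critical points can be removed together, even when neither can be removed on its own.

Section~\ref{sec:model} introduces the networks and the critical points under consideration, and Section~\ref{sec:overview} states the results. In Section~\ref{sec:dde}, we relate neural DDEs with small delay to homeomorphisms. The lower bounds are proven in Section~\ref{sec:obstruction}, and the approximating networks are constructed in Section~\ref{sec:construction}.

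\section{Neural DDEs and Critical Points}\label{sec:model}

This section fixes the architecture and the terminology. We write $\norm{\cdot}_\infty$ for the max-norm and the norms it induces on matrices and functions, and $\abs{\cdot}$ for the Euclidean norm. The open and closed Euclidean balls are $B_r(x)$ and $K_r(x)$. The set $\X\subset\R^n$ is always open, smooth means $C^\infty$, and homology is singular homology with coefficients in $\Z$.

\subsection{Neural DDE Architectures}

Fix $T>0$. For $\tau\geq0$, let $\mathcal C=C^0([-\tau,0],\R^m)$ and $y_t(s)=y(t+s)$. We consider
\begin{equation}\label{eq:dde}
\frac{\dd y}{\dd t}=F(t,y_t)\quad\text{for }t\in[0,T],\qquad y(t)=a\quad\text{for }t\in[-\tau,0],
\end{equation}
where $F:[0,T]\times\mathcal C\to\R^m$ is continuous and satisfies $\norm{F(t,\varphi)-F(t,\varphi')}_\infty\leq K\norm{\varphi-\varphi'}_\infty$ for some $K>0$. For every $a\in\R^m$ there is a unique solution on $[-\tau,T]$, see \cite{Hale}. We denote the time-$T$ map by $H(a)=y(T)$.

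\begin{definition}[Non-Augmented Neural DDE, cf.\ \cite{KK}]
The class $\NDDE(\R^n,\R^q)$ consists of all maps
\begin{equation*}
\Phi(x)=\widetilde W H(Wx+b)+\tilde b
\end{equation*}
with $m\leq n$, $W\in\R^{m\times n}$, $\widetilde W\in\R^{q\times m}$, $b\in\R^m$ and $\tilde b\in\R^q$. The networks with small memory capacity form the class
\begin{equation*}
\Sm(\R^n,\R^q)\coloneqq\bigcup_{K\tau e\leq1}\NDDE(\R^n,\R^q).
\end{equation*}
\end{definition}

The class $\Sm$ contains all networks of \cite[Theorem~5.4]{KK}. For $\tau=0$, it contains the non-augmented neural ODEs with arbitrary Lipschitz constant. Each component of a map in $\Sm(\R^n,\R^q)$ belongs to $\Sm(\R^n,\R)$.

\begin{definition}[Approximability at a Point]
For $\Psi\in C^0(\X,\R^q)$ and a compact set $\K\subset\X$, let
\begin{equation*}
E(\Psi,\K)\coloneqq\inf_{\Phi\in\Sm(\R^n,\R^q)}\norm{\Phi-\Psi}_{\infty,\K},\qquad \norm{\Phi-\Psi}_{\infty,\K}\coloneqq\max_{x\in\K}\norm{\Phi(x)-\Psi(x)}_\infty .
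\end{equation*}
The map $\Psi$ is approximable at $p\in\X$ if $E(\Psi,\K)=0$ for some compact neighborhood $\K$ of $p$.
\end{definition}

\subsection{Isolated Critical Points}

Let $p$ be a non-degenerate critical point of index $r\in\{0,\ldots,n\}$ of $\Psi\in C^3(\X,\R)$. By the Morse lemma, there is a $C^1$-diffeomorphism $\mu$ from an open neighborhood $\U$ of $0\in\R^r\times\R^{n-r}$ into $\X$ with $\mu(0)=p$ and
\begin{equation}\label{eq:morse}
\Psi(\mu(v,u))=\Psi(p)-\abs v^2+\abs u^2 .
\end{equation}
As in \cite{KK}, a number $r_0>0$ with $K_{r_0}(0)\subset\U$ is called a radius of definition realized by $\mu$. At a degenerate critical point, the following groups take the place of the index.

\begin{definition}[Critical Groups \cite{Chang}]
Let $p$ be an isolated critical point of $\Psi\in C^1(\X,\R)$ and let $S=\{x\in\X:\Psi(x)\leq\Psi(p)\}$. The critical groups of $p$ are
\begin{equation*}
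C_j(\Psi,p)\coloneqq H_j(S,S\setminus\{p\}),\qquad j\geq0 .
\end{equation*}
\end{definition}

By excision, $\X$ can be replaced by any neighborhood of $p$. The groups are invariant under local homeomorphisms. For \eqref{eq:morse}, the only non-zero group is $C_r\cong\Z$. Our positive result needs a tameness condition, which is automatic for analytic functions.

\begin{definition}[Conical Critical Point]\label{def:conical}
An isolated critical point $p$ of $\Psi\in C^1(\X,\R)$ is conical if, in some smooth coordinates centered at $p$, the function $f=\Psi-\Psi(p)$ is smooth on a punctured neighborhood of $0$ and satisfies there
\begin{equation}\label{eq:conical}
\nabla f(x)=cx\ \text{ for some }c\in\R\qquad\Longrightarrow\qquad cf(x)>0 .
\end{equation}
\end{definition}

\begin{lemma}[Analytic Critical Points, cf.\ \cite{MilnorSing}]\label{lem:analytic}
Every isolated critical point of a real-analytic function is conical.
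\end{lemma}

\begin{proof}
The points $x\neq0$ violating \eqref{eq:conical} form a semianalytic set. Suppose that they accumulate at $0$. The curve selection lemma \cite{Loj} then gives an analytic curve with $x(0)=0$ that runs in this set for $t>0$. For small $t>0$, we have $\langle x(t),x'(t)\rangle>0$ and $\nabla f(x(t))=c(t)x(t)$, where $c$ is continuous and non-zero. As $\frac{\dd}{\dd t}f(x(t))=c(t)\langle x(t),x'(t)\rangle$, the value $f(x(t))$ has the sign of $c(t)$, which is a contradiction.
\end{proof}

\section{Overview and Results}\label{sec:overview}

We first extend the theorem of Kuehn and Kuntz to all Morse indices. Section~\ref{sec:classification} contains the classification of isolated critical points, and Section~\ref{sec:further} treats vector-valued targets and fixed Lipschitz constants.

\subsection{Non-Degenerate Critical Points}

\begin{theorem}[No Approximation of Non-Degenerate Critical Points]\label{th:morse}
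Let $\Psi\in C^0(\X,\R^q)$ have a component $\Psi_i\in C^3(\X,\R)$ with a non-degenerate critical point of arbitrary index. Let $r_0$ be a radius of definition realized by $\mu$, and let $\K=\mu(K_{r_0}(0))$. If $K\tau e\leq1$, then every $\Phi\in\NDDE(\R^n,\R^q)$ satisfies
\begin{equation*}
\norm{\Phi-\Psi}_{\infty,\K}\geq\frac{r_0^2}{2}.
\end{equation*}
For $q=1$ the constant is optimal, that is, $E(\Psi,\K)=r_0^2/2$.
\end{theorem}

The cases of index $0$ and $n$ contain \cite[Theorem~5.4]{KK}, with no bounds on the weights, the bias or $F(t,0)$. The following example shows that the other indices require a different mechanism.

\begin{example}[The Product of Two Inputs]\label{ex:saddle}
Let $\Psi(x)=x_1x_2$ and $\K=K_{\sqrt2}(0)\subset\R^2$. The chart $\mu(v,u)=(u+v,u-v)$ with $r_0=1$ gives $E(\Psi,\K)=1/2$. The function
\begin{equation*}
\Psi_\eta(x)=x_1x_2-2\eta\tanh(x_2/\eta),\qquad\eta>0,
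\end{equation*}
is $2\eta$-close to $\Psi$, and its only critical point $(2,0)$ lies outside $\K$. Hence, neither a maximum principle nor the absence of critical points of $\Phi$ in $\K$ implies the lower bound. Moreover, $E(\Psi_\eta,\K)\geq1/2-2\eta$, so even a target without critical points on a disc can fail to be approximable.
\end{example}

\subsection{Classification of Isolated Critical Points}\label{sec:classification}

\begin{theorem}[Approximability of Isolated Critical Points]\label{th:main}
Let $p$ be an isolated critical point of $\Psi\in C^1(\X,\R)$, where $n\geq1$ is arbitrary.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item If $C_j(\Psi,p)\neq0$ for some $j$, then $\Psi$ is not approximable at $p$, and neither is any map that has $\Psi$ as a component.
\item If $p$ is conical and $C_j(\Psi,p)=0$ for all $j$, then $\Psi$ is approximable at $p$. For any given $w,\tilde w>0$, the approximating networks can be chosen as neural ODEs with $W=w\,\textup{Id}_n$, $b=0$, $\norm{\widetilde W}_\infty=\tilde w$ and $F(t,0)=0$.
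\end{enumerate}
In particular, a real-analytic function is approximable at an isolated critical point if and only if all critical groups of this point vanish.
\end{theorem}

The networks in part~(b) satisfy the parameter bounds of \cite{KK} whenever these bounds admit a square matrix $W=w\,\textup{Id}_n$. Among analytic functions, the theorem therefore identifies all isolated critical points at which \cite[Theorem~5.4]{KK} holds, on every neighborhood, with some accuracy independent of $K$.

For a conical point, the criterion can be read off a small sphere. Let $V_-$ be the part of this sphere on which $\Psi\leq\Psi(p)$. By Lemma~\ref{lem:cone}, the critical groups vanish if and only if $V_-$ has the homology of a point.

\begin{example}[Degenerate Critical Points]\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $\Psi(x)=\sum_j\pm x_j^{a_j}$ with integers $a_j\geq2$ is approximable at $0$ if and only if some $a_j$ is odd. Indeed, a homeomorphism transforms $\Psi$ into a coordinate function in that case, and into \eqref{eq:morse} otherwise.
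\item A homogeneous polynomial of even degree with an isolated critical point at $0$ is never approximable there. The antipodal map acts freely on $V_-$, so the Euler characteristic of $V_-$ is even.
\item Let $V\subset S^4$ be a compact domain with smooth boundary, and write $V=\{g\leq0\}$ for a smooth function $g$ with regular value $0$. By Euler's identity, $\Psi(x)=\abs x^2g(x/\abs x)$ has a conical critical point at $0\in\R^5$, with $V_-=V$. If $V$ is a tubular neighborhood of an embedded projective plane, then $\Psi$ is not approximable at $0$, although its critical groups are finite. If $V$ is Mazur's contractible manifold \cite{Mazur}, whose boundary is not simply connected, then $\Psi$ is approximable at $0$. In this case the zero set of $\Psi$ is the cone over $\partial V$, which is not a manifold. Thus no local homeomorphism transforms $\Psi$ into a coordinate function.
\end{enumerate}
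\end{example}

\subsection{Vector-Valued Targets and Fixed Lipschitz Constants}\label{sec:further}

For $q\geq2$, a map can be singular although none of its components has a critical point. Let $q\leq n$. A point $p$ is a fold point of a smooth map $\Psi$ if there are smooth local diffeomorphisms $\mu$ of $\R^n$ and $\psi$ of $\R^q$ with $\mu(0)=p$ and
\begin{equation}\label{eq:fold}
(\psi\circ\Psi\circ\mu)(v,u,z)=(-\abs v^2+\abs u^2,\,z),\qquad (v,u)\in\R^{r}\times\R^{n-q+1-r},\quad z\in\R^{q-1}.
\end{equation}

\begin{theorem}[Generic Vector-Valued Targets]\label{th:generic}
Let $q\leq n$. A map $\Psi\in C^\infty(\X,\R^q)$ is not approximable at any of its fold points. For all $\Psi$ in a residual subset of $C^\infty(\X,\R^q)$ with the Whitney topology, and for all $p\in\X$, the map $\Psi$ is approximable at $p$ if and only if $D\Psi(p)$ has rank $q$.
\end{theorem}

The bounds above are uniform in $K$. If the accuracy is allowed to depend on $K$, no topological hypothesis is needed.

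\begin{theorem}[Fixed Lipschitz Constant]\label{th:fixedK}
Let $p$ be an isolated critical point of $\Psi\in C^1(\X,\R)$ and let $\K\subset\X$ be a compact neighborhood of $p$. For every $K>0$ there is $\eps(K)>0$ such that $\norm{\Phi-\Psi}_{\infty,\K}\geq\eps(K)$ for all $\tau\leq1/(eK)$ and all $\Phi\in\NDDE(\R^n,\R)$. If $\Psi\in C^2(\X,\R)$, one can take $\eps(K)=c\,e^{-2(1+e)KT}$, where $c>0$ depends only on $\Psi$, $p$ and $\K$.
\end{theorem}

Consequently, the Lipschitz constants in Theorem~\ref{th:main}(b) necessarily tend to infinity.

\section{Delay Differential Equations with Small Delay}\label{sec:dde}

In this section, we translate the approximation problem into topology. Networks with small memory capacity are limits of components of homeomorphisms, and components of smooth embeddings of balls are networks.

\subsection{The Time-$T$ Map Is a Homeomorphism}

We estimate the distance between two solutions directly. In contrast to the comparison with special solutions in \cite{KK}, this produces no error terms that the weights could amplify.

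\begin{lemma}[Separation of Solutions]\label{lem:separation}
If $K\tau e\leq1$, then $H$ is a homeomorphism of $\R^m$, and for all $a,a'\in\R^m$
\begin{equation}\label{eq:bilip}
e^{-eKT}\norm{a-a'}_\infty\leq\norm{H(a)-H(a')}_\infty\leq e^{KT}\norm{a-a'}_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho(t)$ be the max-norm distance between the two solutions of \eqref{eq:dde}. The function $\rho$ is Lipschitz continuous, constant on $[-\tau,0]$, and satisfies $\abs{\rho'(t)}\leq K\max_{[t-\tau,t]}\rho$ for almost all $t\in[0,T]$. The upper bound follows from Gr\"onwall's inequality.

For the lower bound, set $R(t)=e^{eKt}\rho(t)$ and $M(t)=\max_{[-\tau,t]}R$. Then $M(0)=R(0)$. As $eK\tau\leq1$, we have $\max_{[t-\tau,t]}\rho\leq e\cdot e^{-eKt}M(t)$, and therefore
\begin{equation*}
R'\geq-eK(M-R)\qquad\text{almost everywhere on }[0,T].
\end{equation*}
Let $t_0$ be the last time in $[0,T]$ with $R(t_0)=M(t_0)$. On $[t_0,T]$ the function $M$ is constant, so $(M-R)'\leq eK(M-R)$. Gr\"onwall's inequality gives $R(T)=M(T)\geq R(0)$, which is the lower bound.

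Thus $H$ is continuous and injective and has a closed image. By invariance of domain, $H$ is also open, so it is a homeomorphism onto $\R^m$.
\end{proof}

\begin{corollary}[Networks as Components of Homeomorphisms]\label{cor:homeo}
Let $q\leq n$. Every $\Phi\in\Sm(\R^n,\R^q)$ is a locally uniform limit of maps $(G_1,\ldots,G_q)$, where $G$ is a homeomorphism of $\R^n$.
\end{corollary}

\begin{proof}
By adding state variables with zero vector field and zero weights, we may assume $m=n$. The map $\Phi$ depends continuously on $W$ and $\widetilde W$, uniformly on compact sets. We may therefore assume that $W$ is invertible and that $\widetilde W$ has rank $q$. Complete $\widetilde W$ to an invertible $n\times n$ matrix and apply Lemma~\ref{lem:separation}.
\end{proof}

\begin{remark}[Other Narrow Architectures]
The negative statements of Theorems~\ref{th:morse}, \ref{th:main} and \ref{th:generic} use no other property of the networks. They also hold for multilayer perceptrons of width at most $n$ with a continuous non-decreasing activation function $\sigma$, because $\sigma+\eta\,\textup{id}$ is a homeomorphism of $\R$ for every $\eta>0$.
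\end{remark}

\subsection{Embeddings of Balls as Neural ODEs}

For the converse direction, we use the disc theorem of Palais and Cerf.

\begin{theorem}[Disc Theorem {\cite[Section~8.3]{Hirsch}}]\label{th:disc}
Any two smooth orientation-preserving embeddings of a closed $d$-ball into $\R^d$ or $S^d$ differ by a smooth ambient isotopy with compact support. In $S^d$, the same holds for embeddings of two disjoint balls.
\end{theorem}

\begin{lemma}[Realization of Embeddings]\label{lem:realization}
Let $Z\subset\R^n$ be a smoothly embedded closed $n$-ball, let $G:Z\to\R^n$ be a smooth embedding, and let $q\leq n$ and $w,\tilde w>0$. Then $(G_1,\ldots,G_q)$ is the restriction of a neural ODE in $\Sm(\R^n,\R^q)$ with $W=w\,\textup{Id}_n$, $b=0$, $\norm{\widetilde W}_\infty=\tilde w$ and $F(t,0)=0$. The vector field is smooth, and it is bounded together with each of its derivatives.
\end{lemma}

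\begin{proof}
Choose $J=\textup{diag}(\pm1,1,\ldots,1)$ such that $JG$ preserves orientation. By Theorem~\ref{th:disc}, there is a smooth compactly supported vector field $g(t,y)$ whose time-$T$ map $\phi$ satisfies $\phi(wx)=JG(x)/\tilde w$ on $Z$. Let $y_0(t)$ be its trajectory starting at $0$. The vector field $F(t,y)=g(t,y+y_0(t))-g(t,y_0(t))$ has the time-$T$ map $\phi-y_0(T)$. Let $\widetilde W$ consist of the first $q$ rows of $\tilde wJ$, and set $\tilde b=\widetilde Wy_0(T)$.
\end{proof}

\section{Obstructions at Critical Points}\label{sec:obstruction}

We now prove the lower bounds. The common idea is that the set descending from a critical point and the set ascending from it cross each other in an essential way. If the target were close to a coordinate of a homeomorphism, one could slide the first set down along this coordinate and undo the crossing.

\subsection{Linked Pairs}

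\begin{definition}[Linked Pairs, cf.\ \cite{Chang,Frigon}]
Let $P_0\subset P$ and $Q_0\subset Q$ be compact subsets of $\R^n$ with $P\cap Q_0=P_0\cap Q=\varnothing$. The pairs are linked if the inclusion
\begin{equation*}
(P,P_0)\to(\R^n\setminus Q_0,\R^n\setminus Q)
\end{equation*}
is non-zero in homology. We write $\Delta\coloneqq(P_0\times Q)\cup(P\times Q_0)$.
\end{definition}

One of the sets $P_0$ and $Q_0$ may be empty. If $O\subset\R^n\setminus Q_0$ is open and contains $P$ and $Q\setminus Q_0$, then by excision it suffices to test the inclusion
\begin{equation}\label{eq:excision}
(P,P_0)\to(O,O\setminus Q).
\end{equation}

\begin{lemma}[Sliding Lemma]\label{lem:sliding}
Let $(P,P_0)$ and $(Q,Q_0)$ be linked and let $G$ be a homeomorphism of $\R^n$. Then there are $(x,x')\in\Delta$ and $t\geq0$ with $G(x)-G(x')=(t,0,\ldots,0)$. Consequently, every continuous scalar function $\Psi$ on $\X\supset P\cup Q$ satisfies
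\begin{equation}\label{eq:gap}
E(\Psi,P\cup Q)\geq\frac12\min_{(x,x')\in\Delta}\bigl(\Psi(x')-\Psi(x)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no such points exist. For every $t\geq0$, the map
\begin{equation*}
g_t(x)=G^{-1}\bigl(G(x)-(t,0,\ldots,0)\bigr)
\end{equation*}
then sends $P$ into $\R^n\setminus Q_0$ and $P_0$ into $\R^n\setminus Q$. The map $g_0$ is the inclusion. For large $t$, compactness gives $g_t(P)\subset\R^n\setminus Q$, so $g_t$ is zero in relative homology. This contradicts homotopy invariance.

The points $x,x'$ satisfy $G_1(x)\geq G_1(x')$, and hence
\begin{equation*}
\Psi(x')-\Psi(x)\leq\bigl(\Psi(x')-G_1(x')\bigr)+\bigl(G_1(x)-\Psi(x)\bigr)\leq2\norm{G_1-\Psi}_{\infty,P\cup Q}.
\end{equation*}
Corollary~\ref{cor:homeo} yields \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Complementary Discs Are Linked]\label{lem:discs}
Let $\U\subset\R^r\times\R^{n-r}$ be open with $K_{r_0}(0)\subset\U$, and let $\mu:\U\to\R^n$ be a $C^1$-diffeomorphism onto its image. The discs
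\begin{equation*}
P=\{\mu(v,0):\abs v\leq r_0\},\qquad Q=\{\mu(0,u):\abs u\leq r_0\},
\end{equation*}
with their boundary spheres $P_0$ and $Q_0$, are linked. Here a disc of dimension $0$ has empty boundary.
\end{lemma}

\begin{proof}
Take $O=\mu(\{(v,u)\in\U:\abs u<r_0\})$ in \eqref{eq:excision}. The projection $\mu(v,u)\mapsto v$ maps $(O,O\setminus Q)$ to $(\R^r,\R^r\setminus\{0\})$. It sends the fundamental class of $(P,P_0)$ to a generator of $H_r(\R^r,\R^r\setminus\{0\})\cong\Z$.
\end{proof}

\subsection{Non-Degenerate Critical Points and Folds}

\begin{proof}[Proof of Theorem~\ref{th:morse}]
Apply Lemma~\ref{lem:discs} to the Morse chart of $\Psi_i$. For $x=\mu(v,0)$ and $x'=\mu(0,u)$ with $(x,x')\in\Delta$, we have
\begin{equation*}
\Psi_i(x')-\Psi_i(x)=\abs u^2+\abs v^2\geq r_0^2 .
\end{equation*}
As $P\cup Q\subset\K$, the lower bound follows from \eqref{eq:gap}.

Now let $q=1$. For index $r=0$, the constant $\Psi(p)+r_0^2/2$ has the error $r_0^2/2$. For $r\geq1$ and $\eta>0$, the map
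\begin{equation*}
\Gamma(v,u)=\bigl(\Psi(p)-r_0^2/2+\abs u^2+\eta v_1,\ v_2,\ldots,v_r,\ u\bigr)
\end{equation*}
is a diffeomorphism of $\R^n$, and $\abs{\Gamma_1-\Psi\circ\mu}\leq r_0^2/2+\eta r_0$ on $K_{r_0}(0)$. Choose $r_1>r_0$ with $K_{r_1}(0)\subset\U$ and smooth embeddings $\mu_l$ converging to $\mu$ in $C^1$ on $K_{r_1}(0)$. For large $l$, the ball $Z_l=\mu_l(K_{r_1}(0))$ contains $\K$, and $\mu_l^{-1}\to\mu^{-1}$ uniformly on $\K$. By Lemma~\ref{lem:realization}, the function $\Gamma_1\circ\mu_l^{-1}$ is the restriction of a network to $Z_l$. Letting $l\to\infty$ and then $\eta\to0$ gives $E(\Psi,\K)\leq r_0^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Let $p$ be a fold point and suppose that $E(\Psi,\K)=0$ for a compact neighborhood $\K$ of $p$. After shrinking the charts in \eqref{eq:fold}, we may assume by Theorem~\ref{th:disc} that $\psi$ is a diffeomorphism of all of $\R^q$. Let $P,Q\subset\K$ be small discs as in Lemma~\ref{lem:discs}, in the variables $v$ and $(u,z)$, respectively.

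By Corollary~\ref{cor:homeo}, there are homeomorphisms $G^{(l)}$ whose first $q$ components converge to $\Psi$ uniformly on $\K$. Apply Lemma~\ref{lem:sliding} to the homeomorphisms $(\psi\times\textup{id})\circ G^{(l)}$ and pass to a convergent subsequence in the compact set $\Delta$. We obtain $x=\mu(v,0,0)$ and $x'=\mu(0,u,z)$ with $(x,x')\in\Delta$ and
\begin{equation*}
\psi(\Psi(x))-\psi(\Psi(x'))=(-\abs v^2-\abs u^2,\,-z)\in[0,\infty)\times\{0\}.
\end{equation*}
This forces $x=x'=p$, but $(p,p)\notin\Delta$. Hence $\Psi$ is not approximable at $p$.

The set of points at which $\Psi$ is approximable is open, so it misses the closure of the fold points. It contains every point at which $D\Psi$ has rank $q$, because there $\Psi$ can be completed to a local diffeomorphism and Lemma~\ref{lem:realization} applies.

It remains to recall why, for a residual set of maps, the fold points are dense in the singular set. This is a standard consequence of Thom's transversality theorem and the normal form of folds \cite{GG}. Generically, $D\Psi$ is transverse to the manifolds of matrices of fixed rank. Near a point of rank $q-s$, the Schur complement of an invertible $(q-s)\times(q-s)$ block of $D\Psi$ is then a submersion, so it attains values of rank $s-1$ arbitrarily close to that point. Thus the points of rank $q-1$ are dense in the singular set, and they form a manifold of dimension $q-1$. Such a point is a fold unless the intrinsic Hessian on $\ker D\Psi$ is degenerate. This is one more algebraic condition on the $2$-jet, and generically it holds only on a finite union of manifolds of dimension at most $q-2$.
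\end{proof}

\subsection{Critical Points with Non-Zero Critical Groups}

At a degenerate critical point, the descending and ascending sets need not be discs. We replace them by a relative cycle and by the fiber of a retraction. The retraction is a local form of the second deformation lemma \cite{Chang}, and we include its construction.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Assume $p=0$ and $\Psi(0)=0$, and let $\K$ be a compact neighborhood of $0$. Choose $\rho>0$ such that $K_{3\rho}(0)\subset\K$ contains no other critical point. Set $S=B_{3\rho}(0)\cap\{\Psi\leq0\}$. The proof has three steps.
\begin{enumerate}
\item \textbf{A retraction onto the sublevel set.} Using a partition of unity, choose a smooth vector field $\zeta$ on $B_{3\rho}(0)\setminus\{0\}$ with $\abs\zeta\leq1$ and $\langle\nabla\Psi,\zeta\rangle\leq-\abs{\nabla\Psi}/2$. For $0<s\leq\rho$, define
\begin{equation*}
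c(s)=\frac s2\min_{s\leq\abs x\leq2s}\abs{\nabla\Psi(x)}>0,\qquad O_s=B_s(0)\cap\{\Psi<c(s)\}.
\end{equation*}
Along a trajectory crossing the shell $s\leq\abs x\leq2s$, the value of $\Psi$ drops by at least $c(s)$. A trajectory starting in $O_s$ therefore stays in $B_{2s}(0)$ as long as $\Psi\geq0$.

Let $x\in O_\rho$. If $\Psi(x)\leq0$, set $R(x)=x$. If $\Psi(x)>0$ and the trajectory of $x$ reaches the zero level, let $R(x)$ be the first point at which it does. Otherwise set $R(x)=0$. In this last case, the trajectory cannot stay away from $0$, since $\Psi$ would then decrease at a uniform rate. It therefore enters every $O_s$.

The map $R:O_\rho\to S$ is continuous. At points with $R(x)\neq0$, this follows from the continuity of the flow and $\langle\nabla\Psi,\zeta\rangle<0$. If $R(x)=0$, then for each $s$ all points near $x$ lie in $O_s$ or enter $O_s$ while $\Psi>0$. Hence $R$ maps them into $B_{2s}(0)$.

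\item \textbf{The two pairs.} Let $O$ be an open ball around $0$ with $\overline O\subset O_\rho$, and define
\begin{equation*}
Q=\overline O\cap R^{-1}(0),\qquad Q_0=Q\cap\partial O .
\end{equation*}
As $R$ is the identity where $\Psi\leq0$, we have $\Psi>0$ on $Q\setminus\{0\}$, and in particular on $Q_0$.

By assumption and excision, there is a singular chain $\alpha$ in $S\cap O$ whose boundary avoids $0$ and which represents a non-zero class in $H_j(S,S\setminus\{0\})$. Choose a smooth function $\chi\geq0$ with compact support in $O\setminus\{0\}$ that equals $1$ on the support of $\partial\alpha$. The forward flow of $\chi\zeta$ maps the pair $(S\cap O,S\cap O\setminus\{0\})$ into itself. After applying it, we may assume $\Psi<0$ on the support of $\partial\alpha$. Let $P$ and $P_0$ be the supports of $\alpha$ and $\partial\alpha$. Then
\begin{equation}\label{eq:signs}
\Psi\leq0\text{ on }P,\qquad\Psi<0\text{ on }P_0,\qquad\Psi\geq0\text{ on }Q,\qquad\Psi>0\text{ on }Q_0 .
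\end{equation}

\item \textbf{Linking.} By \eqref{eq:signs}, we have $P\cap Q_0=P_0\cap Q=\varnothing$. The map $R$ sends $(O,O\setminus Q)$ to $(S,S\setminus\{0\})$ and fixes $\alpha$. Hence $\alpha$ is non-zero in $H_j(O,O\setminus Q)$, and the pairs are linked by \eqref{eq:excision}. Again by \eqref{eq:signs}, the function $\Psi(x')-\Psi(x)$ is positive on the compact set $\Delta$. Now \eqref{eq:gap} gives $E(\Psi,\K)>0$. The claim for vector-valued maps follows by passing to the component.\qedhere
\end{enumerate}
\end{proof}

\subsection{Fixed Lipschitz Constants}

For fixed $K$, the obstruction is metric. A network that varies in every input direction has a definite slope at every point.

\begin{proof}[Proof of Theorem~\ref{th:fixedK}]
We may assume that $\K=\{x:\norm{x-p}_\infty\leq2\rho\}$ contains no other critical point. For $\norm v_\infty=1$, let
\begin{equation*}
\omega(v)=\max\bigl\{\abs{\Psi(x+sv)-\Psi(x)}:\ \norm{x-p}_\infty\leq\rho,\ \abs s\leq\rho\bigr\}.
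\end{equation*}
If $\omega(v)=0$, then $\nabla\Psi(p+\rho v)=\nabla\Psi(p)=0$, which is excluded. By continuity, $\omega\geq\omega_0$ for some $\omega_0>0$.

As in Corollary~\ref{cor:homeo}, it suffices to consider $m=n$, an invertible matrix $W$ and $\widetilde W\neq0$. Write
\begin{equation*}
\eps=\norm{\Phi-\Psi}_{\infty,\K},\qquad\sigma=\min_{\norm v_\infty=1}\norm{Wv}_\infty,\qquad\tilde w=\norm{\widetilde W}_\infty,
\end{equation*}
and suppose $\eps\leq\omega_0/4$. The upper bound in \eqref{eq:bilip}, applied in a direction $v$ attaining $\sigma$, gives $\omega_0/2\leq\tilde we^{KT}\sigma\rho$.

Choose $\nu\in\R^n$ with $\norm\nu_\infty=1$ and $\widetilde W\nu=\tilde w$. For $0<s\leq\rho$, Lemma~\ref{lem:separation} provides a point $x_s$ with
\begin{equation*}
H(Wx_s+b)=H(Wp+b)+s\sigma e^{-eKT}\nu\qquad\text{and}\qquad\norm{x_s-p}_\infty\leq s .
\end{equation*}
Thus $\Phi(x_s)-\Phi(p)=s\sigma\tilde we^{-eKT}\geq s\theta$, where $\theta=\omega_0e^{-(1+e)KT}/(2\rho)$. It follows that
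\begin{equation*}
2\eps\geq s\theta-\max_{\norm{x-p}_\infty\leq s}\abs{\Psi(x)-\Psi(p)} .
\end{equation*}
The maximum is $o(s)$, so the right-hand side is positive for some $s$ independent of $\Phi$ and $\tau$. If $\Psi\in C^2$, the maximum is at most $Cs^2$, where we may take $C\geq\omega_0/(4\rho^2)$. The choice $s=\theta/(2C)\leq\rho$ gives $\eps\geq\theta^2/(8C)$. Together with the alternative $\eps>\omega_0/4$, this proves the theorem.
\end{proof}

\section{Approximation of Critical Points with Zero Critical Groups}\label{sec:construction}

This section contains the proof of Theorem~\ref{th:main}(b). We first describe a neighborhood of a conical critical point, then state the required results from differential topology, and finally construct the approximating embeddings.

\subsection{The Cone Structure}

Let $f=\Psi-\Psi(p)$ be written in the coordinates of Definition~\ref{def:conical}, rescaled so that $f$ is smooth and satisfies \eqref{eq:conical} for $0<\abs x<2$. Let $D$ be the closed unit ball, and set
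\begin{equation*}
L=\partial D\cap\{f=0\},\qquad V_\pm=\partial D\cap\{\pm f\geq0\}.
\end{equation*}
By \eqref{eq:conical}, the vectors $\nabla f(x)$ and $x$ are linearly independent on $L$. Hence $L$ is a closed smooth hypersurface of $\partial D$, and it is the common boundary of $V_+$ and $V_-$.

\begin{lemma}[Cone Structure, cf.\ \cite{MilnorSing}]\label{lem:cone}
There are a smooth vector field $\xi$ and a smooth function $a>0$ on $\{0<\abs x<2\}$ with
\begin{equation}\label{eq:xi}
\langle\xi,x\rangle=\abs x^2,\qquad\langle\xi,\nabla f\rangle=af .
\end{equation}
Moreover, $C_j(\Psi,p)\cong\widetilde H_{j-1}(V_-)$, where $\widetilde H_{-1}(\varnothing)=\Z$. If these groups vanish and $n\geq2$, then $L$ has the homology of $S^{n-2}$.
\end{lemma}

\begin{proof}
We first solve $\langle\xi,x\rangle>0$ and $\langle\xi,\nabla f\rangle=f$ locally. Where $x$ and $\nabla f$ are independent, both inner products can be prescribed. Near a point where they are dependent, $f\nabla f/\abs{\nabla f}^2$ is a solution by \eqref{eq:conical}. The conditions are convex, so a partition of unity gives a global solution. Multiplication by a positive function yields \eqref{eq:xi}.

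We call the trajectories of $\xi$ rays. Along a ray, $\abs x$ grows like $e^t$, so the rays identify $D$ with the cone over $\partial D$. The sign of $f$ is constant on each ray, and $\abs f$ is strictly increasing unless it is zero. Thus $D\cap\{f\leq0\}$ is the cone over $V_-$, which gives the formula for the critical groups. If they vanish, then $V_-$ has the homology of a point. By Alexander duality the same is true for $V_+$, and the Mayer--Vietoris sequence gives $\widetilde H_j(L)\cong\widetilde H_{j+1}(S^{n-1})$.
\end{proof}

\subsection{Results from Differential Topology}

Besides Theorem~\ref{th:disc}, Ehresmann's fibration theorem and the isotopy extension theorem, we need the following statements.

\begin{theorem}[Schoenflies Theorem, h-Cobordism Theorem, Gluing]\label{th:tools}\leavevmode
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item For $1\leq d\leq3$, a smoothly embedded $(d-1)$-sphere divides $S^d$ into two smooth closed balls.
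\item Let $\Sigma$ be a closed simply connected smooth manifold of dimension $n\geq5$ with the homology of $S^n$. Removing the interiors of two disjoint smooth closed $n$-balls from $\Sigma$ leaves a manifold diffeomorphic to $[0,1]\times S^{n-1}$.
\item Let two smooth manifolds without boundary each be divided into two closed pieces by a smooth hypersurface. If a homeomorphism between them maps the pieces diffeomorphically onto the pieces, then it agrees with a diffeomorphism outside any given neighborhood of the hypersurface.
\end{enumerate}
\end{theorem}

For $d=3$, part~(a) is Alexander's theorem \cite[Theorem~1.1]{Hatcher}. For $n\geq6$, part~(b) follows from Smale's h-cobordism theorem. For $n=5$, it follows from Theorem~\ref{th:disc} and the theorem of Kervaire, Milnor and Smale that $\Sigma$ is diffeomorphic to $S^5$. Both results can be found in \cite[Section~9]{MilnorH}. Part~(c) is \cite[Theorem~8.1.9]{Hirsch}.

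\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Lemma~\ref{lem:realization}, it suffices to show that on some fixed closed ball around $0$, the function $f$ is a uniform limit of first components of smooth embeddings into $\R^n$. This property is preserved when we return to the original coordinates and add $\Psi(p)$.

For $n=1$, the set $V_-$ is a single point. Then $f$ is strictly monotone and the claim is immediate. For $n\geq2$, we proceed in five steps.
\begin{enumerate}
\item \textbf{A block around the critical point.} The map $x\mapsto(f(x),\abs x-1)$ is a submersion along $L$. Let $\ell$ be a smooth retraction of a neighborhood of $L$ onto $L$. For sufficiently small $\delta\in(0,1)$, which is now fixed, the map
\begin{equation}\label{eq:collar}
x\mapsto(\ell,t,s)=(\ell(x),f(x),\abs x-1)
\end{equation}
is a diffeomorphism from $\{\abs f<\delta,\ 1-\delta<\abs x<1+\delta\}$ onto $L\times(-\delta,\delta)^2$.

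For $0<\eps<\delta$, the set $X_\eps=D\cap\{\abs f\leq\eps\}$ is a compact manifold with corners. Its boundary consists of the faces $A_\pm=D\cap\{f=\pm\eps\}$ and the side $L\times[-\eps,\eps]\times\{0\}$. By \eqref{eq:xi}, the field $\xi$ points strictly outward on all three parts, and every ray meets $\partial X_\eps$ exactly once. Hence $X_\eps$ is contractible, and it becomes a smooth $n$-ball when its corners are rounded. Furthermore, the rays map $A_\pm$ diffeomorphically onto $\partial D\cap\{\pm f\geq\eps\}$ and fix $\partial A_\pm$. Stretching the coordinate $t$, we obtain diffeomorphisms
\begin{equation}\label{eq:faces}
A_\pm\to V_\pm\qquad\text{with}\qquad(\ell,\pm\eps,0)\mapsto\ell\in L\quad\text{on the boundary.}
\end{equation}

\item \textbf{The product property.} Let $O=\{\abs x<1,\ \abs f<\delta\}$. In the next two steps, we construct a smooth $n$-manifold $M$ without boundary that contains $O$ as an open subset, and a continuous extension $h:M\to(-\delta,\delta)$ of $f|_O$, with the following properties:
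\begin{enumerate}[label=(\roman*)]
\item The map $h$ is a trivial smooth fiber bundle over $(0,\delta)$ and over $(-\delta,0)$.
\item For every $\eps\in(0,\delta)$, there is a diffeomorphism from $h^{-1}([-\eps,\eps])$ onto $[-\eps,\eps]\times\R^{n-1}$ that maps $h^{-1}(\pm\eps)$ onto $\{\pm\eps\}\times\R^{n-1}$.
\end{enumerate}

\item \textbf{Dimensions $2\leq n\leq4$.} Take $M=O$ and $h=f$. On $D\cap\{0<\abs f<\delta\}$, the function $f$ is a proper submersion onto $(-\delta,\delta)\setminus\{0\}$, and so is its restriction to $\partial D$. Ehresmann's theorem gives (i).

By Lemma~\ref{lem:cone}, the manifold $L$ is a homology sphere of dimension at most $2$, hence a sphere. By Theorem~\ref{th:tools}(a) and \eqref{eq:faces}, the faces $A_\pm$ are two disjoint $(n-1)$-balls in the boundary of the ball $X_\eps$. Theorem~\ref{th:disc} moves them into standard position by an isotopy of the boundary, which extends over a collar. Thus, with corners straightened, $X_\eps$ is diffeomorphic to $[-\eps,\eps]\times D^{n-1}$, where $D^{n-1}$ is the closed unit $(n-1)$-ball and $A_\pm$ corresponds to $\{\pm\eps\}\times D^{n-1}$. Deleting the side, which contains the corners, gives (ii).

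\item \textbf{Dimensions $n\geq5$.} Here $X_\eps$ need not be a product, so we add an upside-down copy of the critical point. Take two copies of $\{\abs x<1+\delta,\ \abs f<\delta\}$ and glue them along the collars \eqref{eq:collar} by
\begin{equation*}
(\ell,t,s)\sim(\ell,-t,-s).
\end{equation*}
The result is a smooth $n$-manifold $N$. Define $h=f$ on the first copy and $h=-f$ on the second. These definitions agree on the overlap. The set $N_\eps=h^{-1}([-\eps,\eps])$ consists of two copies of $X_\eps$ glued along their sides. In particular, $h:N\to(-\delta,\delta)$ is proper, and it is a smooth submersion away from the two copies of $0$.

Each of the two boundary parts $h^{-1}(\pm\eps)$ of $N_\eps$ is a copy of $A_+$ glued to a copy of $A_-$ by $(\ell,\eps,0)\sim(\ell,-\eps,0)$. By \eqref{eq:faces} and Theorem~\ref{th:tools}(c), it is diffeomorphic to $V_+\cup V_-=S^{n-1}$.

The two copies of $X_\eps$ are contractible, and their intersection $L\times[-\eps,\eps]$ is connected. By the van Kampen theorem, $N_\eps$ is simply connected. The Mayer--Vietoris sequence and Lemma~\ref{lem:cone} give
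\begin{equation*}
H_j(N_\eps)\cong\widetilde H_{j-1}(L)=0\qquad\text{for }1\leq j\leq n-2 .
\end{equation*}
Attach an $n$-ball to each boundary sphere. The resulting closed manifold is simply connected and has no homology in degrees $1,\ldots,n-2$. By Poincar\'e duality, it has the homology of $S^n$. Theorem~\ref{th:tools}(b) now shows that $N_\eps$ is diffeomorphic to $[-\eps,\eps]\times S^{n-1}$.

Fix $\ell_0\in L$, and let $\gamma=\{\ell_0\}\times(-\delta,\delta)\times\{0\}$. This curve is a section of $h$ and does not meet the set $O$ in the first copy. We set $M=N\setminus\gamma$. Over each of the intervals in (i), we lift $\partial_t$ to a vector field tangent to $\gamma$. As $h$ is proper, its flow trivializes $N$ together with $\gamma$, which proves (i).

The arc $\gamma\cap N_\eps$ joins the two boundary spheres and is transverse to them. In $[-\eps,\eps]\times S^{n-1}$, it is homotopic to a segment $[-\eps,\eps]\times\{\ast\}$ with the endpoints moving in the boundary. As $n\geq4$, general position turns the homotopy into an isotopy of embedded arcs, which extends to an ambient isotopy. Therefore $N_\eps\setminus\gamma$ is diffeomorphic to $[-\eps,\eps]\times(S^{n-1}\setminus\{\ast\})$, which proves (ii).

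\item \textbf{The approximating embeddings.} Let $0<\eps<\delta/2$. Using the trivializations in (i), extend the diffeomorphism in (ii) to a homeomorphism
\begin{equation*}
G:M\to(-\delta,\delta)\times\R^{n-1}
\end{equation*}
with $G_1=h$ wherever $\abs h\geq\eps$. It is a diffeomorphism on each of the three pieces separated by $h^{-1}(\pm\eps)$. By Theorem~\ref{th:tools}(c), applied at these two hypersurfaces, we can make $G$ a diffeomorphism by changing it only where $\abs h<2\eps$. Then $G_1=h$ where $\abs h\geq2\eps$, and by bijectivity $\abs{G_1}<2\eps$ elsewhere. Hence
\begin{equation*}
\abs{G_1-f}<4\eps\qquad\text{on }O .
\end{equation*}
The neighborhood $O$ does not depend on $\eps$. Restricting $G$ to a fixed closed ball in $O$ around $0$ and letting $\eps\to0$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

The last assertion of Theorem~\ref{th:main} follows from parts (a) and (b) and Lemma~\ref{lem:analytic}.

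\section{Conclusion and Outlook}

We have determined which isolated critical points of analytic functions obstruct approximation by non-augmented neural DDEs with $K\tau e\leq1$. The deciding invariant is the local integral homology of the sublevel set. Extreme points are one instance of the obstruction, and non-degenerate saddle points lead to exactly the same error. Critical points with zero critical groups can be approximated, but only with Lipschitz constants tending to infinity. For generic vector-valued targets, every loss of rank is an obstruction.

Several questions remain. Our construction uses the cone structure, and we do not know whether Theorem~\ref{th:main}(b) holds for every isolated critical point of a smooth function. We do not claim that the exponent in Theorem~\ref{th:fixedK} is optimal. Finally, the classification is local. Example~\ref{ex:saddle} shows that a target can be approximable at every point of a disc without being approximable on the disc, so a global classification will require further invariants.

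\end{document}
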